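# Noisy Random Recurrent Networks Forget in Logarithmic Time at Every Spectral Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

A random recurrent network is useful as a reservoir only if it forgets its initial state. Existing guarantees require individual trajectories to contract, which fails when the network is chaotic. Adding state noise guarantees forgetting in distribution, but the general bound on the time this takes is exponential in the number of neurons $n$. We show that for tanh networks with Gaussian weights the worst-case time is $\Theta(\log n)$, at every spectral radius and every positive noise level. Specifically, outside a set of weights of exponentially small probability: i) the law of the state contracts in Wasserstein distance at an exponential rate independent of $n$, and ii) the influence of the initial state and of past inputs decays in total variation at the same rate. Both properties hold simultaneously for all times, initial states and bounded input sequences, including those chosen with knowledge of the weights.

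## 1 Introduction

Reservoir computing drives a fixed random recurrent network with an input signal and trains only a readout. The method relies on the state being governed by the input history rather than by the initial state, a requirement known as the echo state property (Jaeger, 2001). We study the standard reservoir with state noise,

$$x_t=\tanh(Wx_{t-1}+Vu_t+\eta\xi_t),\qquad W_{ij}\sim\mathcal N(0,g^2/n). \tag{1}$$

The spectral radius of $W$ is asymptotically $g$. Values $g>1$ are used in practice, although two trajectories with the same input and the same noise may then separate exponentially.

Mean-field calculations have long suggested that noisy networks with fully asymmetric weights nevertheless have no long-lived memory (Crisanti & Sompolinsky, 1987; 1988). Those calculations start from a state independent of $W$. They do not exclude metastable regions that such a start misses, or memory carried by correlations among many neurons.

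We exclude both. Let $P_t^x$ be the law of $x_t$ started from $x$, for fixed weights and inputs. For every $g>0$ and $\eta>0$ we prove

$$\mathcal W_1(P_t^x,P_t^{x'})\le C\rho^t\|x-x'\|,\qquad \mathrm{TV}(P_t^x,P_t^{x'})\le C\sqrt n\,\rho^t,$$

where $C$ and $\rho<1$ do not depend on $n$. We call these properties *contraction in law* and *logarithmic forgetting*. The second says that no readout, however complex, can distinguish two initial states after $O(\log n)$ steps. We also show that this order is optimal.

## 2 Relation with Existing Work

Jaeger (2001) proves the echo state property when $\|W\|<1$, which corresponds to $g<1/2$. Yildiz et al. (2012) show that spectral radius below one is not sufficient for general matrices. For random matrices with $g<1$, Zhang et al. (2012) prove contraction for a fixed pair of states. Manjunath & Jaeger (2013) allow large weights when the input saturates the neurons. These results concern trajectories. Ours concerns laws, and needs neither small weights nor large inputs.

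Sompolinsky et al. (1988) and Molgedey et al. (1992) locate the onset of chaos by mean-field theory. Wainrib & Galtier (2016) and Dong et al. (2022) derive stability criteria for driven reservoirs. Wainrib and Galtier point out that their criterion is local and leaves open the coexistence of several attractors. Rigorous mean-field limits (Ben Arous & Guionnet, 1995; Moynot & Samuelides, 2002) cover bounded times and initial states independent of the weights. Our result has neither restriction.

Maass & Sontag (1999) show by a Doeblin argument that recurrent networks with Gaussian noise eventually forget. For (1), that argument gives a time $e^{O(n)}$. To our knowledge, no subexponential bound was available for $g>1$ and small noise.

Our proof borrows several tools.

- The recursion for the mean state is the analogue of the equations of Mézard & Sakellariou (2011) for asymmetric Ising systems.
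- We reveal a Gaussian matrix along adaptively chosen directions, as in Bolthausen (2014) and Bayati & Montanari (2011).
- We charge adaptive choices by their information, as in Russo & Zou (2016). One step recovers this charge in the manner of bits-back coding (Hinton & van Camp, 1993).
- The continuity of smoothed entropies is from Polyanskiy & Wu (2016).
- Section 4 controls a nonlinear Gaussian layer on a subspace by concentration and a net, as in Arpit & Bengio (2019).

## 3 Theoretical Results

Fix $g,\eta,B>0$ and an input dimension $k$. The entries of $W\in\mathbb R^{n\times n}$ are $\mathcal N(0,g^2/n)$, those of $V\in\mathbb R^{n\times k}$ and $\xi_t\in\mathbb R^n$ are $\mathcal N(0,1)$, and all are independent. Inputs satisfy $\|u_t\|\le B$. A constant input coordinate provides a bias. Write

$$\phi=\tanh,\qquad m_t=Wx_{t-1}+Vu_t,\qquad h_t=m_t+\eta\xi_t .$$

For $z,z'\in\mathbb R^n$, let $|z|=\|z\|/\sqrt n$ and $\langle z,z'\rangle=z^\top z'/n$. Let $\langle z\rangle$ be the average entry of $z$ and $z\circ z'$ the entrywise product. Scalar functions act entrywise, and constants never depend on $n$.

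A statement about $(W,V)$ holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cn}$, for some $c>0$ and all large $n$. We always work on the event $\|W\|\le3g$, $\|V\|\le2\sqrt n$, which holds w.o.p. On this event every $m_t$ lies in the ball $\mathcal B=\{m:|m|\le3g+2B\}$. A *start* is any value $m_1\in\mathcal B$. In this section $\mathbb E$ averages over the noise only.

We split a perturbation of the state into a mean part and a fluctuating part. Section 3.1 shows that the mean part contracts. Section 3.2 shows that the fluctuating part barely affects the law of later states. Section 3.3 combines the two. Proofs not given here are in the appendix.

### 3.1 Contraction of the Mean Response

For a standard Gaussian $G$, define

$$f(\mu,v)=\mathbb E\,\phi(\mu+\sqrt vG),\qquad \Lambda(\mu,v)=\mathrm{Var}\,\phi(\mu+\sqrt vG).$$

Subscripts $\mu$ and $v$ denote partial derivatives. These are bounded, and $f_v=f_{\mu\mu}/2$. The *mean dynamics* starts from $\mu_1=m_1$ and $w_1=0$, and follows

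$$v_t=w_t+\eta^2,\quad \bar x_t=f(\mu_t,v_t),\quad \mu_{t+1}=W\bar x_t+Vu_{t+1},\quad w_{t+1}=g^2\langle\Lambda(\mu_t,v_t)\rangle. \tag{2}$$

Since $\mu_t\in\mathcal B$, we have $c\le w_t\le g^2$ for $t\ge2$. The recursion describes the noisy network from every start.

**Lemma 1.** *For every $t$ and $\epsilon>0$, w.o.p., all starts and inputs satisfy*
$$|\mathbb Ex_t-\bar x_t|+|\mathbb E\phi'(h_t)-f_\mu(\mu_t,v_t)|\le\epsilon .$$

The proof runs many independent copies of the network. A start carries too little information about $W$ to bias all of them.

Next we linearize (2). Let $a\in\mathbb R^n$ perturb $\mu_t$ and let $\alpha\in\mathbb R$ perturb $v_t$, with norm $\|(a,\alpha)\|^2=|a|^2+\alpha^2$. For a vector of slopes $D_t\in[0,1]^n$, define $\mathcal L_t(a,\alpha)=(a',\alpha')$ by

$$a'=W(D_t\circ a+\alpha f_v),\qquad \alpha'=g^2\langle\Lambda_\mu\circ a+\alpha\Lambda_v\rangle, \tag{3}$$

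with derivatives evaluated at $(\mu_t,v_t)$. Note that $\|\mathcal L_t\|\le C$.

**Proposition 1.** *There are $C$, $\rho_0<1$ and $\delta_0>0$ such that for every $M$, w.o.p.,*
$$\|\mathcal L_M\cdots\mathcal L_1\|\le C\rho_0^M$$
*for all starts, all inputs, and all slopes with $|D_t-f_\mu(\mu_t,v_t)|\le\delta_0$.*

The source of this contraction is the inequality $vf_\mu^2\le\Lambda$. It gives

$$g^2\langle f_\mu(\mu_t,v_t)^2\rangle\le\theta\,\frac{v_{t+1}}{v_t},\qquad \theta:=\frac{g^2}{g^2+\eta^2}<1, \tag{4}$$

and the ratios telescope. The main work in the proof is to show that no orbit can keep using directions on which $W$ acts atypically.

### 3.2 Invisibility of the Fluctuations

We first show that the network loses information about its own past noise.

**Lemma 2.** *Fix $\sigma,B',\epsilon>0$ and $T\ge2$. Consider the chain $h_1=b_1+\sigma\xi_1$, $h_{t+1}=W\phi(h_t)+b_{t+1}+\sigma\xi_{t+1}$. W.o.p., for all vectors $b_t$ with $|b_t|\le B'$,*
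$$\frac1nI(h_1;h_T)\le\frac{9g^2}{2\sigma^2}\Big(\frac{g^2}{g^2+\sigma^2}\Big)^{T-2}+\epsilon .$$

Thus a perturbation in a typical direction is hard to detect later. We need the same conclusion for the directions that the network itself produces. Represent $(a,\alpha)$ by the following perturbation of $m_t$:

$$X_t(a,\alpha)=a+\frac{\alpha}{2w_t}(m_t-\mu_t).$$

At $t=1$ we always take $\alpha=0$ and omit the second term. With $\alpha'$ as in (3), define the residual

$$Y_t(a,\alpha)=\phi'(h_t)\circ X_t(a,\alpha)-\mathbb E\phi'(h_t)\circ a-\alpha f_v-\frac{\alpha'}{2w_{t+1}}(x_t-\bar x_t).$$

Both $X_t$ and $Y_t$ are linear in $(a,\alpha)$, and $|X_t|+|Y_t|\le C\|(a,\alpha)\|$. For the slopes $D_t=\mathbb E\phi'(h_t)$ we have

$$W\big(\phi'(h_t)\circ X_t(a,\alpha)\big)=X_{t+1}\big(\mathcal L_t(a,\alpha)\big)+WY_t(a,\alpha). \tag{5}$$

Conditional expectations of a future observable, given $m_s=m$, obey

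$$F_s(m)=\mathbb E\,F_{s+1}\big(W\phi(m+\eta\xi)+Vu_{s+1}\big). \tag{6}$$

**Lemma 3.** *For every $t$ and $\epsilon>0$ there are $T$ and $\delta>0$ such that the following holds w.o.p. Take any start and inputs. Let $F_{t+1},\dots,F_{t+T+1}$ obey (6) and be 1-Lipschitz on $\mathcal B$ in the Euclidean norm. If $\|(a,\alpha)\|\le1$ and $\|a\|_\infty\le\delta\sqrt n$, then*
$$\mathbb E\,\big|\nabla F_{t+1}(m_{t+1})^\top WY_t(a,\alpha)\big|\le\epsilon\sqrt n .$$

The difficulty is that the same matrix both creates and propagates the perturbation. We give the observer a little side information, after which its posterior no longer depends on the action of $W$ along $Y_t$.

### 3.3 Contraction in Law and Logarithmic Forgetting

Let $P_t^{x,u}$ be the law of $x_t$ with initial state $x$ and inputs $u$. Let $\mathcal W_1$ be the Wasserstein distance for the Euclidean norm.

**Theorem 1.** *There are $C$ and $\rho<1$, depending only on $g,\eta,B,k$, such that the following holds w.o.p. For all $t\ge1$, all $x,x'\in[-1,1]^n$, and all input sequences $u,u'$ bounded by $B$, both $\mathcal W_1(P_t^{x,u},P_t^{x',u'})$ and $\mathrm{TV}(P_t^{x,u},P_t^{x',u'})$ are at most*
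$$C\rho^t\|x-x'\|+C\sqrt n\sum_{s=1}^t\rho^{t-s}\|u_s-u'_s\| .$$

**Proof.** We claim that there is a constant $H$ with the following property w.o.p. For any inputs, if $F_1,\dots,F_{H+1}$ obey (6) and $F_2,\dots,F_{H+1}$ are 1-Lipschitz on $\mathcal B$, then $F_1$ is $\frac12$-Lipschitz on $\mathcal B$.

Assume the claim. Let $\psi$ be 1-Lipschitz or take values in $[0,1]$. Put $F_s(m)=\mathbb E[\psi(x_t)\mid m_s=m]$, and let $L_s$ be its Lipschitz constant on $\mathcal B$. Then $L_t\le\max(1,1/\eta)$ and $L_s\le3gL_{s+1}$. Shifting time and rescaling in the claim gives
$$L_s\le\tfrac12\max_{s<r\le s+H}L_r\qquad\text{when }s+H\le t.$$
Hence $L_s\le C2^{-(t-s)/H}$. Changing $x$ moves $m_1$ by at most $3g\|x-x'\|$, and changing $u_s$ moves $m_s$ by at most $2\sqrt n\|u_s-u_s'\|$. Making these changes one at a time proves the theorem, by duality.

To prove the claim, fix a start and a Euclidean unit vector $e$. Put $(a_1,\alpha_1)=(\sqrt n\,e,0)$. We construct pairs $(a_s,\alpha_s)$ that depend only on the noise before time $s$. Each lies in a subspace $E_s$ that does not depend on the noise and has dimension at most a constant $d_s$. Initially $d_1=1$.

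Given $d_s$, choose $\epsilon_s>0$ as specified below, and take $T_s,\delta_s$ from Lemma 3. Fix an orthonormal basis of $E_s$. Let $S_s$ be the set of coordinates where the vector part of some basis element exceeds $\delta_s\sqrt n$ in absolute value. This set has at most $d_s/\delta_s^2$ elements.

Let $D_s$ equal $\phi'(h_s)$ on $S_s$ and $\mathbb E\phi'(h_s)$ elsewhere, and put
$$(a_{s+1},\alpha_{s+1})=\mathcal L_s(a_s,\alpha_s).$$
Only the slopes on $S_s$ are random, so we can take $d_{s+1}=d_s+d_s/\delta_s^2$.

Let $a_s^\circ$ be $a_s$ with its entries on $S_s$ set to zero, and apply (5) to $(a_s^\circ,\alpha_s)$. The removed entries propagate exactly through $D_s$, and they contribute $O(n^{-1/2})$ to $\alpha_{s+1}$. Thus, up to $o(1)$ in the norm $|\cdot|$,
$$W\big(\phi'(h_s)\circ X_s(a_s,\alpha_s)\big)=X_{s+1}(a_{s+1},\alpha_{s+1})+WY_s(a_s^\circ,\alpha_s).$$

Set $A_s=n^{-1/2}\,\mathbb E[\nabla F_s(m_s)^\top X_s(a_s,\alpha_s)]$, so that $A_1=e^\top\nabla F_1(m_1)$. Differentiate (6) and use the last display. Expand $(a_s,\alpha_s)$ in the basis of $E_s$, where its coefficients are at most $C^s$. Lemma 3, applied to each truncated basis element, gives
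$$|A_s-A_{s+1}|\le C^sd_s\epsilon_s+o(1).$$
Choose $\epsilon_s$ so that $C^sd_s\epsilon_s\le2^{-s-3}$.

By Lemma 1, the slopes $D_s$ satisfy the hypothesis of Proposition 1 for every realization of the noise. Therefore $|A_{M+1}|\le C\rho_0^M\le1/8$ for a large constant $M$. It follows that $|A_1|\le1/4+o(1)$, which proves the claim with $H=M+\max_{s\le M}T_s$. $\square$

By Theorem 1, every bounded left-infinite input sequence determines a unique law for the present state, with exponentially fading memory. For constant input, the chain (1) has mixing time $O(\log n)$.

## 4 Tightness of the Bound

**Theorem 2.** *Take zero input and $x=(1,\dots,1)$. There is $c>0$ such that, for $t=\lfloor c\log n\rfloor$, we have $\mathrm{TV}(P_t^x,P_t^{-x})\to1$ in probability.*

**Proof.** Run two copies $x_s,x_s'$ from $x$ with independent noise, and let $q_s=\langle x_s,x_s'\rangle$. Orthonormalize their states in order of appearance, and apply $\sqrt nW/g$ to the resulting vectors. This gives a standard Gaussian matrix $Z$ with $O(\log n)$ columns, independent of the noise (see Appendix A.2, Step 2). Each $Wx_s$ and $Wx_s'$ is $Z$ times a coefficient vector of norm at most $g$.

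Apply Hoeffding's inequality on a $1/n$-net of pairs of coefficient vectors. With probability tending to one, for all $s<t$,
$$|q_{s+1}-\mathbb E\,\phi(G_1)\phi(G_2)|\le n^{-1/3}.$$
Here $(G_1,G_2)$ is a centered Gaussian pair with covariance $g^2q_s$ and variances in $[\eta^2,\eta^2+g^2]$.

The expectation vanishes at covariance zero. Its derivative in the covariance is $\mathbb E\,\phi'(G_1)\phi'(G_2)$, which is bounded below by a positive constant. Since $q_0=1$, we obtain $q_t\ge n^{-1/10}$ for small $c$.

Given $W$, the state $x_t$ is a $C^t$-Lipschitz function of the noise. Let $z=\mathbb E[x_t\mid W]$. For small $c$, the Gaussian Poincaré inequality shows that $q_t$ and $\langle z,x_t\rangle$ are both within $n^{-1/3}$ of $|z|^2$, with probability tending to one. So $\langle z,x_t\rangle>0$ with probability tending to one. Starting from $-x$ reverses its sign in law. $\square$

## 5 Conclusion

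We showed that any fixed amount of state noise makes a large Gaussian tanh reservoir forget in $\Theta(\log n)$ steps, whatever its spectral radius. Chaos affects individual trajectories, but their laws still contract at a rate independent of the width. Our constants are not explicit and depend on $\eta$. The proof uses Gaussian weights and a fixed input dimension, and it makes no claim about the noiseless network.

## Appendix A: Proofs

### A.1 Gaussian Fluctuations from Every Start

**Conditioning.** We prove each w.o.p. statement by contradiction. If it is false, then along a subsequence it fails on a set of weights of probability $e^{-o(n)}$, on which our norm bounds hold. We condition $(W,V)$ on this set and select a violating start, input sequence, and so on, measurably in $(W,V)$.

Below, $\mathbb E$ includes this conditioned law, and *whp* means with probability tending to one under it. Statements already proved w.o.p. hold whp.

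**Parameters.** The *parameters* are a bounded number of scalars and vectors $p$ with $|p|\le C$, chosen before the noise is drawn. They may depend on $(W,V)$ and on outside randomness, such as an independent run of the network.

For a fixed integer $R\ge2$, let $\Theta$ be the parameters rounded to a fixed $R^{-10}$-net. Its entropy is at most $Cn\log R$. Constants do not depend on $R$, and $n\to\infty$ first.

**Measurements.** Let the data $\mathcal O$ consist of $\Theta$, independent auxiliary noise, and at most $CR$ successive measurements
$$o=Wx+b+\kappa\zeta .$$
Here $\kappa>0$ is fixed, $b$ is a parameter, and $\zeta$ is a fresh standard Gaussian vector. The *covariate* $x$ is determined by earlier data and satisfies $|x|\le2$.

Let $y_1,\dots,y_R$ be determined by $\mathcal O$, with $|y_j|\le C$. We define a matrix $Q$ with orthonormal columns. If $|\langle y_j,y_l\rangle|>R^{-4}$ for some $j\ne l$, let $Q$ be empty. Otherwise let $\hat Y$ have the columns $y_j/\|y_j\|$ with $|y_j|\ge1/R$, and put $Q=\hat Y(\hat Y^\top\hat Y)^{-1/2}$. Write
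$$\Pi=QQ^\top,\qquad U=W(I-\Pi).$$
Since $\|\hat Y^\top\hat Y-I\|\le1/R$, we have $\|Q-\hat Y\|\le1/R$, and

$$\max_j|\langle y_j,z\rangle|\le R^{-4}\quad\Longrightarrow\quad|\Pi z|\le1/R. \tag{7}$$

**Lemma 4.** *Assume that*

1. *$\max_{j\ne l}|\langle y_j,y_l\rangle|\le R^{-4}$ with probability at least $1-1/R-o(1)$;*
2. *whp, $|\langle y_j,x\rangle|\le R^{-4}$ for all $j$ and all covariates $x$.*

*Then, on an extended probability space, there are independent standard Gaussian vectors $G_1,\dots,G_R$, independent of $(\mathcal O,U)$, such that*
$$\limsup_n\frac1R\sum_j\mathbb E\,\big|Wy_j-g|y_j|G_j\big|^2\le\frac{C\log R}{R}.$$

**Proof.** Define a reference model in which $\Theta$ has the same law, $W$ is unconditioned and independent of $\Theta$, and each $b$ is replaced by its rounding $\hat b$. By the chain rule, the relative entropy of the true law of $(W,\mathcal O)$ with respect to this model is at most
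$$o(n)+Cn\log R+CR\cdot nR^{-20}\le Cn\log R .$$

In the reference model, given $(\mathcal O,U)$, the matrix $A=WQ$ has density proportional to
$$\exp\Big(-\frac{n\|A\|_F^2}{2g^2}-\sum\frac{\|o-\hat b-Ux-AQ^\top x\|^2}{2\kappa^2}\Big),$$
where the sum is over measurements. This law is Gaussian. Its rows are independent with covariance $(g^2/n)(I+S)^{-1}$, where $S\succeq0$ and $\operatorname{tr}S\le C\sum|\Pi x|^2$. Its mean has Frobenius norm at most $C\sum|o-\hat b-Ux|\,|\Pi x|$. By (7), its expected squared $\mathcal W_2$ distance from the i.i.d. $\mathcal N(0,g^2/n)$ law is at most $C+o(1)$.

Talagrand's inequality (1996) states that $\mathcal W_2^2\le2\lambda\,\mathrm{KL}$ relative to a Gaussian law with covariance at most $\lambda I$. We use it with $\lambda=g^2/n$, together with the chain rule. The true conditional law of $A$ is then at expected squared distance at most $C\log R$ from the reference conditional law.

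Couple $A$ optimally with an i.i.d. matrix, conditionally on $(\mathcal O,U)$, and write the columns of that matrix as $gG_j/\sqrt n$. Use fresh Gaussian vectors for omitted indices. The omitted indices, the difference $Q-\hat Y$, and the failure of assumption 1 add $O(1/R)$ to the average error. $\square$

We apply the lemma to a slightly more general chain. Let $x_0=0$ and

$$o_t=Wx_{t-1}+b_t+\kappa\zeta_t,\qquad h_t=o_t+\sigma'\xi_t',\qquad x_t=f(h_t,\nu_t). \tag{8}$$

The total noise variance is $\sigma^2=\kappa^2+\sigma'^2$. The $b_t$ are parameters. The $\nu_t\ge0$ are bounded multiples of $1/n$, stored exactly in $\Theta$. The mean dynamics of this chain is $\mu_1=b_1$, $w_1=0$, $v_t=w_t+\sigma^2$, and
$$\bar x_t=f(\mu_t,\nu_t+v_t),\quad\mu_{t+1}=W\bar x_t+b_{t+1},\quad w_{t+1}=g^2\big\langle\mathrm{Var}_Gf(\mu_t+\sqrt{v_t}G,\nu_t)\big\rangle .$$
We include these quantities among the parameters. The network (1) is the case $\nu_t=0$, $\sigma=\eta$, $b_1=m_1$, and $b_t=Vu_t$ for $t\ge2$.

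Call a vector $c$ *known at time $t$* if, whp, $|c|\le C$ and $c$ is within $CR^{-10}$ of a function of $\Theta$ and $(o_s,h_s)_{s<t}$, for every $R$. For a bounded Lipschitz function $\chi$, write $\chi_{[v]}(\mu)=\mathbb E\chi(\mu+\sqrt vG)$. The function $\chi$ may depend on the $\nu_s$, with uniform bounds.

**Lemma 5.** *For every $t$ and every $c$ known at time $t$, the following tend to zero in probability:*
$$\langle c,\chi(h_t)-\chi_{[v_t]}(\mu_t)\rangle,\qquad \big\langle c,(o_t-\mu_t)\circ\chi(h_t)-(w_t+\kappa^2)\chi_{[v_t]}'(\mu_t)\big\rangle,\qquad |h_t-\mu_t|^2-v_t .$$

**Proof.** For $t=1$ this is Chebyshev's inequality. Assume the statement at time $t$, for all choices of parameters. Take $R$ runs up to time $t$, independent given the weights and parameters. Let $y_j$ be $x_t^{(j)}$ minus the rounding of $\bar x_t$.

For run $j$, its own earlier states and all states of the other runs are known at time $t$. The induction hypothesis therefore gives both assumptions of Lemma 4. It also gives $g^2|x_t^{(j)}-\bar x_t|^2-w_{t+1}\to0$. Hence

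$$\limsup_n\frac1R\sum_j\mathbb E\,\big|Wx_t^{(j)}+b_{t+1}-\mu_{t+1}-\sqrt{w_{t+1}}\,G_j\big|^2\le\frac{C\log R}R. \tag{9}$$

In each of the three expressions at time $t+1$, substitute this approximation. Replace $c$ and the parameters by their approximations determined by $\mathcal O$. These changes vanish as $R\to\infty$. For the second expression, this follows from Hölder's inequality, the boundedness of $\chi$, and Gaussian fourth moments.

Given $\mathcal O$, what remains is an average of independent centered terms with variance $O(1/n)$. The runs are identically distributed, so letting $R\to\infty$ completes the induction. $\square$

**Proof of Lemma 1.** Apply Lemma 5 with $\chi=\phi$ or $\chi=\phi'$, taking $c$ to be the noise average of $\chi(h_t)-\chi_{[v_t]}(\mu_t)$. Bounded convergence gives $\mathbb E|c|^2\to0$, a contradiction. $\square$

### A.2 Proof of Proposition 1

Expanding $\phi(\mu+\sqrt vG)$ in Hermite polynomials gives $vf_\mu^2\le\Lambda$. For $0\le e\le v$ it also gives

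$$\mathrm{Var}_Gf(\mu+\sqrt eG,v-e)\le\frac ev\Lambda(\mu,v). \tag{10}$$

By the law of total variance, for $\nu>0$,

$$\mathrm{Var}_Gf(\mu+\sqrt eG,\nu)\le\frac e\nu\,\mathbb E_G\Lambda(\mu+\sqrt eG,\nu). \tag{11}$$

Allow (2) to start from any $v_1\in[\eta^2,\eta^2+g^2]$. It suffices to find $T_0,\ell_0,\delta_0$ such that, w.o.p. and uniformly,

$$\|\mathcal L_{T_0+\ell_0-1}\cdots\mathcal L_{T_0}\|\le\tfrac12 . \tag{12}$$

Indeed, (12) then applies to every later window, by restarting the orbit.

Suppose (12) fails, and condition as in A.1. Constants are chosen in the order
$$\epsilon_1,\quad\epsilon_2=\epsilon_1^2/32,\quad\ell_0,\quad\delta_1,\quad(\eta_0,\delta_0),\quad\Delta,\quad(\ell,\delta_2),\quad J,\quad T_0=J\ell+1 .$$

**Step 1: a noisy copy of the orbit.** For small $\eta_0$, put $\beta_1=\eta_0^2$ and
$$\beta_{s+1}=\eta_0^2+g^2\big\langle\mathrm{Var}_Gf(\mu_s+\sqrt{\beta_s}G,v_s-\beta_s)\big\rangle .$$
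By (10) and induction, $\beta_s/v_s\le\eta_0^2/\eta^2$. Let $\nu_s$ be $v_s-\beta_s$ rounded to a multiple of $1/n$. Define
$$k_1=\mu_1+\eta_0\xi_1,\qquad z_s=f(k_s,\nu_s),\qquad k_{s+1}=Wz_s+Vu_{s+1}+\eta_0\xi_{s+1}.$$
This is a chain of the form (8), whose means and variances are $(\mu_s,\beta_s)$ up to $o(1)$. By Lemma 5, whp,

$$|k_s-\mu_s|\le C\eta_0\quad\text{and}\quad|\xi_s|\le2\qquad\text{for all }s<T_0+\ell_0. \tag{13}$$

The constant $C$ here does not depend on $T_0$. We work on this event.

Define the *tape* $\omega$ by $\omega_s=k_s$ at the times $s=j\ell+1$, $0\le j\le J$. At all other times let $\omega_s=Vu_s+\eta_0\xi_s$. Write $\gamma_0$ for the $\mathcal N(0,\eta_0^2I)$ density. Given the weights and the earlier noise, any final segment of the tape has density $\prod_s\gamma_0(\eta_0\xi_s)$.

**Step 2: programs.** A *program* reads a final segment of the tape and queries a fixed number of vectors. Each query is a measurable function of the tape, of $V$, and of the images under $W$ of earlier queries.

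Orthonormalize the queries to $q_1,q_2,\dots$, replacing a linearly dependent query by the first coordinate vector outside the current span. Put
$$Z=\big[V,\ \tfrac{\sqrt n}gWq_1,\ \tfrac{\sqrt n}gWq_2,\ \dots\big].$$
For a fixed tape and unconditioned weights, $Z$ is standard Gaussian. This is because each $q_i$ is determined by the earlier columns and is orthogonal to the earlier directions.

A program also specifies fixed coefficient vectors $c_s$, and we put $\hat\xi_s=(\omega_s-Zc_s)/\eta_0$. Consider the measure
$$\mathrm{Gauss}(dW,dV)\prod_s\gamma_0(\omega_s-Zc_s)\,d\omega_s .$$
Integrating first over the weights, with $\omega$ fixed, shows that this is a probability measure under which $(Z,\hat\xi)$ is standard Gaussian.

Let $\mathcal P$ be a fixed finite family of programs, with a set $\mathcal A_\pi$ for each $\pi\in\mathcal P$. Let $\mathcal E$ be the event that (13) holds and that some $\pi\in\mathcal P$ satisfies
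$$(Z,\hat\xi)\in\mathcal A_\pi,\qquad\sum_s\big(2|\hat\xi_s-\xi_s|+\tfrac12|\hat\xi_s-\xi_s|^2\big)\le K .$$
The second condition bounds the ratio of the two tape densities by $e^{Kn}$. Therefore

$$\Pr(\mathcal E)\le e^{(K+o(1))n}\sum_{\pi\in\mathcal P}\mathrm{Gauss}(\mathcal A_\pi). \tag{14}$$

Our programs store a bounded number of bounded scalars, rounded to multiples of $1/n$. These contribute only a polynomial factor to the size of $\mathcal P$.

**Step 3: the violation makes $Z$ atypical.** Split the $n+1$ coordinates of $(a,\alpha)$ into $p=\lceil C/\epsilon_2\rceil$ nearly equal groups. Take a $1/2$-net of the unit sphere of each group. The union of these nets has at most $e^{\epsilon_2n/3}$ elements.

Since (12) fails, some element $(a_{T_0},\alpha_{T_0})$ of this union has an image of norm at least $1/(4\sqrt p)$. Let $(a_s,\alpha_s)$ be its iterates, and put $y_s=D_s\circ a_s+\alpha_sf_v$.

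The program begins with an *opening*. Starting from $\omega_{T_0}$, it computes and queries $z_s$ for $T_0\le s<T_0+\ell_0$. It then queries approximations to the $y_s$, computed from (3) with $k_s$ in place of $\mu_s$. It stores the net element and the scalars $\alpha_s,v_s,\nu_s$.

In place of $D_s$ it uses $f_\mu(k_s,v_s)$, except where the two differ by more than $\delta_1$. At those coordinates it stores $D_s$ to precision $\delta_1$. There are at most $Cn(\eta_0+\delta_0)^2/\delta_1^2$ such coordinates at each time. For small $\eta_0$ and $\delta_0$, the whole family of programs therefore has size at most $e^{\epsilon_2n}$.

The queries approximate $\bar x_s$ and $y_s$ within an error $\tau$. Here and below, $\tau$ denotes a quantity that can be made arbitrarily small, once $\ell_0$ is fixed, by the choice of $\delta_1,\eta_0,\delta_0$.

Let $Z^0$ be the part of $Z$ available at the end of the opening. Call it *typical* if the empirical law of its rows is within $\epsilon_1$ of the standard Gaussian law in $\mathcal W_2$. This distance is an $n^{-1/2}$-Lipschitz function of $Z^0$, and its Gaussian mean tends to zero. So a Gaussian matrix is atypical with probability at most $e^{-4\epsilon_2n}$.

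We claim that our $Z^0$ is atypical. Suppose it is typical. For $s>T_0$, define
$$K_s=v_s+g^2|\bar x_{s-1}|^2+\|u_s\|^2,\quad r_s=g^2\langle\bar x_{s-1},y_{s-1}\rangle,\quad N_s=g|y_{s-1}|,\quad\dot K_s=2r_s+\alpha_s .$$
A uniformly chosen coordinate of $(\mu_s,a_s)$ can be coupled with a centered Gaussian pair $(A,A')$. Up to $\tau$, this pair has variances $K_s-v_s$ and $N_s^2$, and covariance $r_s$. The two $L^2$ errors are at most $C\epsilon_1+\tau$ and $C\epsilon_1N_s+\tau$.

Put $\Phi(K)=\mathbb E\phi(\sqrt KG)^2$ and $\lambda_s=g^2\mathbb Ef_\mu(A,v_s)^2$. Gaussian integration by parts gives, up to $\tau$,
$$\mathbb E[A'\psi(A)]=r_s\mathbb E\psi'(A),\qquad\mathbb E[A'^2\psi(A)]=N_s^2\mathbb E\psi(A)+r_s^2\mathbb E\psi''(A).$$
Apply these identities to (3), using that $f$ and $f^2+\Lambda$ both solve the heat equation. Up to errors $C\sqrt{\epsilon_1}(N_s+|\alpha_s|)+\tau$, we obtain
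$$
\begin{aligned}
\dot K_{s+1}&=g^2\Phi'(K_s)\dot K_s,\\
r_{s+1}&=\lambda_sr_s+\tfrac{g^2}2\,\mathbb E[ff_{\mu\mu}(A,v_s)]\,\dot K_s,\\
N_{s+1}&\le\sqrt{\lambda_s}\,N_s+C(|r_s|+|\dot K_s|).
\end{aligned}
$$
In the last line, the error from replacing $D_s$ by $f_\mu(A,v_s)$ is bounded by Hölder's inequality in $L^4$.

By (4), $\lambda_s\le\theta v_{s+1}/v_s+C\epsilon_1$. Since $0\le h\phi'(h)/\phi(h)\le1$, we have $0\le K\Phi'(K)\le\Phi(K)$. Also $K_{s+1}\ge\eta^2+g^2\Phi(K_s)-C\epsilon_1$. Hence
$$g^2\Phi'(K_s)\le\theta K_{s+1}/K_s+C\epsilon_1 .$$

The system is triangular. Choose $C_1$ large, then $C_2$ large, then $\epsilon_1$ small. The quantity
$$\Xi_s=\frac{N_s}{\sqrt{v_s}}+C_1\frac{|r_s|}{v_s}+C_2\frac{|\dot K_s|}{K_s}$$
then satisfies $\Xi_{s+1}\le\rho_1\Xi_s+\tau$, with $\rho_1=(1+\sqrt\theta)/2$.

We have $\Xi_{T_0+1}\le C$ and $\|(a_s,\alpha_s)\|\le C\Xi_s$. So the final norm is at most $C\rho_1^{\ell_0}+\tau$. This is below $1/(4\sqrt p)$ for large $\ell_0$ and small $\tau$, contrary to the choice of the net element. The claim follows.

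**Step 4: recovering an earlier state.** Block $j$ consists of the times $j\ell+1,\dots,(j+1)\ell$. After the opening, the program visits the blocks in the order $J-1,\dots,0$ and makes two passes through each. Let $e_s$ be $g^2$ times the squared distance, in $|\cdot|$, from $z_{s-1}$ to the current span of the queries.

- The *blind pass* does not read $\omega_{j\ell+1}$. For $s=j\ell+2,\dots,(j+1)\ell$, the program stores $e_s$ and a rounded coefficient vector $c_s^-$. This vector is chosen so that $Zc_s^-$ is, up to $o(1)$, the image under $W$ of the projection of $z_{s-1}$ on the current span. The program queries $f(\hat k_s,\nu_s+e_s)$, where $\hat k_s=\omega_s+Zc_s^-$.
- The *informed pass* reads $\omega_{j\ell+1}$. It then computes and queries all the $z_s$ of the block exactly.

The quantity $e_{(j+1)\ell+1}$ is measured at the end of the blind pass.

For the times $s$ of the blind pass, $k_s=\hat k_s+Zc_s^++o(1)$. Here the rounded vector $c_s^+$ is supported on those columns of the block that come after the ones available to $c_s^-$, and $\|c_s^+\|^2=e_s+o(1)$. We store $c_s^+$ as well.

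It remains to choose the $c_s$. At times not of the form $j\ell+1$, $0\le j\le J$, let $c_s$ be the rounded input, supported on the columns of $V$. At times $j\ell+1$ with $1\le j\le J$, choose $c_s$ with $Zc_s=Wz_{s-1}+Vu_s+o(1)$. Put $c_1=0$. Then $|\hat\xi_s-\xi_s|=o(1)$ for $s>1$, so (14) applies with $K=C/\eta_0^2$, independently of $J$.

Say that a block *succeeds* if, at every time $s$ of its blind pass and with $e=\|c_s^+\|^2$,
$$\big|f(\hat k_s+Zc_s^+,\nu_s)-f(\hat k_s,\nu_s+e)\big|^2\le\frac e{\nu_s}\big\langle\Lambda(\hat k_s+Zc_s^+,\nu_s)\big\rangle+\delta_2 .$$
Since $\hat k_s=Z(c_s+c_s^-)+\eta_0\hat\xi_s$, this is a condition on $(Z,\hat\xi)$.

Under the Gaussian law, $Zc_s^+$ is independent of $\hat k_s$. By (11) and Hoeffding's inequality, a block fails with probability at most $\ell e^{-c\delta_2^2n}$, conditionally on $\hat\xi$ and the columns preceding the block. For large $J$, inequality (14) shows that whp some block succeeds.

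In a successful block, (13) gives
$$e_{s+1}\le\frac{e_s}{\nu_s}\,(w_{s+1}+C\eta_0)+g^2\delta_2+o(1).$$
For small $\eta_0$, this implies $e_{s+1}/v_{s+1}\le\frac{1+\theta}2\,e_s/v_s+C\delta_2$. Since $e_s\le g^2$, we can choose $\ell$ and $\delta_2$ so that $e_{(j+1)\ell+1}\le\Delta^2$.

**Step 5: the contradiction.** Stop the program after the blind pass of a successful block $j$. It has read only the $\omega_s$ with $s\ge j\ell+2$.

Keep the same $c_s$, except at $s=(j+1)\ell+1$, where we use the projection of $z_{s-1}$ on the final span. At that time $|\hat\xi_s-\xi_s|\le3\Delta/\eta_0+o(1)$. At all other times the difference is $o(1)$. For small $\Delta$, inequality (14) therefore applies with $K=\epsilon_2$.

The opening is atypical by Step 3. Summing over $j$, an event of probability tending to one has probability at most
$$Je^{(\epsilon_2+\epsilon_2-4\epsilon_2+o(1))n}\to0 .$$
This contradiction proves (12). $\square$

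### A.3 Proofs for the Fluctuations

Let $X,X',X''$ be random vectors bounded by $C$ in $|\cdot|$ and independent of $\xi$. Let $q$ be the density of $X''+\sigma\xi$. Then $\|\nabla\log q(z)\|\le(\|z\|+C\sqrt n)/\sigma^2$, so

$$\big|\mathbb E\log q(X+\sigma\xi)-\mathbb E\log q(X'+\sigma\xi)\big|\le Cn\,\mathbb E|X-X'|. \tag{15}$$

Cross-entropy dominates entropy. Hence the differential entropies $\mathsf H$ of $X+\sigma\xi$ and $X'+\sigma\xi$ differ by at most the same amount. Also, the relative entropy between any two laws of this form is at most $Cn$.

**Proof of Lemma 2.** We may take $b_T=0$. Write $I_t=I(h_t;h_T)$ for fixed weights and inputs, and let $\vartheta=g^2/(g^2+\sigma^2)$. We have $I_{T-1}\le9g^2n/(2\sigma^2)$. It therefore suffices to prove, for $t\le T-2$,

$$\mathbb E[I_t-\vartheta I_{t+1}]\le o(n). \tag{16}$$

With $m_{t+1}=Wx_t+b_{t+1}$,

$$I_t-\vartheta I_{t+1}=(1-\vartheta)\mathsf H(h_T)-\mathsf H(h_T\mid m_{t+1})+\vartheta\,\mathsf H(h_T\mid h_{t+1}). \tag{17}$$

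If $m_{t+1}$ had law $\mathcal N(\mu,wI)$ with $w\le g^2$, the right side would be nonpositive. Indeed, the conditional law of $m_{t+1}$ given $h_{t+1}$ would be an Ornstein–Uhlenbeck kernel. By the Gaussian logarithmic Sobolev inequality (Gross, 1975), this kernel contracts relative entropy by the factor $w/(w+\sigma^2)\le\vartheta$. We reduce to this case.

Take the $R$ runs, and the objects $\Pi,U,G_j$, that give (9). Let $\hat\mu$ and $\hat w\le g^2$ be the roundings of $\mu_{t+1}$ and $w_{t+1}$. The *$U$-chain* runs from time $t+1$ with $U$ in place of $W$ and with rounded inputs.

Consider a $W$-chain that either continues one of the runs or starts from an independent $\mathcal N(\hat\mu,\hat wI)$ value of $m_{t+1}$. In both cases Lemma 5 and (7) give $|\Pi x_s|\le1/R$ whp for $t<s<T$. For a continued run, apply the lemma at time $s$ with $c=y_j$, and then at time $t$ with $c=\bar x_s$. For the independent start, its states are parameters.

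With shared noise, a bound $|\Pi x_s|\le C/R$ along either the $W$-chain or the $U$-chain keeps the two within $C'/R$ of each other.

Let $q^W$ and $q^U$ be the densities of $h_T$ for the two chains with the Gaussian start. Let $\mathcal E$ be the event that this $U$-chain has $|\Pi x_s|\le C/R$ throughout. Its probability given $(\mathcal O,U)$ tends to one in probability. Let $q^\circ$ be the density of its output conditional on $\mathcal E$. When that probability is below $1/2$, take $q^\circ=q^U$, which contributes $o(n)$ below.

Comparing the final Gaussian kernels on $\mathcal E$, and using convexity of relative entropy, gives
$$q^W(z)\ge\tfrac12e^{-Cn(1+|z|)/R}\,q^\circ(z),\qquad\mathbb E\,\mathrm{KL}(q^U\|q^\circ)=o(n).$$

For the $U$-chain started at $m_{t+1}=m$, define
$$\Gamma(m)=-(1-\vartheta)\,\mathbb E_m\log q^\circ(h_T)-\mathsf H_m(h_T)+\vartheta\,\mathsf H_m(h_T\mid h_{t+1}).$$
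In (17), bound $\mathsf H(h_T)$ by the cross-entropy relative to $q^W$. Apply the lower bound on $q^W$, and use (15) to replace $W$ by $U$. This gives
$$\mathbb E[I_t-\vartheta I_{t+1}]\le\frac1R\sum_j\mathbb E\,\Gamma(m_{t+1}^{(j)})+\frac{Cn}R+o(n).$$

The function $\Gamma$ is determined by $(\mathcal O,U)$, and by (15) it is $Cn$-Lipschitz for $|\cdot|$. By (9), replacing its argument by $\hat\mu+\sqrt{\hat w}G_j$ costs at most $Cn\sqrt{\log R/R}+o(n)$.

After this replacement, the Gaussian case bounds the expectation by $\mathbb E\,\mathrm{KL}(q^U\|q^\circ)=o(n)$. Letting $R\to\infty$ proves (16). $\square$

**Proof of Lemma 3.** We choose $T,\kappa,R,\delta$ in this order. Split the noise as in (8), with $\kappa\le\eta/2$ and $\sigma'^2=\eta^2-\kappa^2$.

Let $y$ be obtained from $Y_t(a,\alpha)$ by replacing $(m_t-\mu_t)/w_t$ with $(o_t-\mu_t)/(w_t+\kappa^2)$. Then $\mathbb E|y-Y_t|\le C\kappa$.

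*Step 1: orthogonality.* If $c$ is known at time $t$ and has bounded entries, Lemma 5 gives $\langle y,c\rangle\to0$. This covers earlier states, states of other runs, and every $\bar x_s$. For $s>t$, the vector $y$ is known at time $s$, so $\langle y,x_s\rangle\to0$ as well. At time $t$, Lemma 5 gives
$$\langle y,x_t\rangle=\tfrac12\langle\Lambda_\mu\circ a+\alpha\Lambda_v\rangle-\frac{\alpha'}{2g^2}+o(1)=o(1)$$
in probability, by (3).

To compare two runs, write $y=y'+y''$ with $y'=(\phi'(h_t)-\mathbb E_{\rm noise}\phi'(h_t))\circ a$. By Lemma 5, $\langle y'',c\rangle\to0$ for every $c$ known at time $t$.

Given run $l$, the overlap $\langle y'^{(j)},y'^{(l)}\rangle$ is a centered function of the noise of run $j$. Its Lipschitz constant is at most $C\|a\|_\infty\|a\|/n\le C\delta$. Its variance is therefore at most $C\delta^2$.

Take $R$ runs up to time $t$. In run $j$, let $y_j$ be $y$ with its coefficient vectors and scalars rounded. Set it to zero in the unlikely event that $|y_j|>C$. For small $\delta$, these vectors satisfy assumption 1 of Lemma 4. They determine $Q,\Pi,U$.

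*Step 2: side information.* Continue each run to time $t+T$. For $s>t$, replace the covariate $x_s$ by
$$(I-\Pi)x_s+Q\hat r_s,$$
where $\hat r_s$ is $Q^\top x_s$ rounded to multiples of $1/n$. This changes the path by $O(1/n)$ in Euclidean norm. By Step 1, assumption 2 of Lemma 4 holds for the resulting data $\mathcal O$.

Fix $j$. Let $\mathcal F$ be generated by the weights, the parameters, and all runs up to time $t$. In run $j$, put
$$d=Wy_j/\sqrt n,\qquad\xi'=\xi'_{t+1},\qquad\Psi=F_{t+T+1}(W\phi(h_{t+T})+Vu_{t+T+1}).$$
Apply the Gaussian Poincaré inequality to each increment of the martingale $F_s(m_s)$. This gives $\mathrm{Var}(\Psi\mid\mathcal F)\le CT+o(1)$. Gaussian integration by parts gives
$$\nabla F_{t+1}(m_{t+1})^\top d=\frac1{\sigma'}\,\mathbb E[\Psi\,d^\top\xi'\mid\mathcal F]+o(1).$$

Let $\mathcal G$ be generated by $\mathcal F$ together with the future $\zeta_s$, the $\hat r_s$, and $h_{t+T}$, all from run $j$. Define the positive part
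$$N_j=\big(I-\mathrm{Cov}(\xi'\mid\mathcal G)\big)_+ ,\qquad 0\preceq N_j\preceq I .$$
By the law of total variance,
$$\mathbb E\big[\mathbb E[d^\top\xi'\mid\mathcal G]^2\,\big|\,\mathcal F\big]\le\mathbb E[d^\top N_jd\mid\mathcal F].$$
Since $\Psi$ is $\mathcal G$-measurable, the Cauchy–Schwarz inequality yields

$$\mathbb E\,|\nabla F_{t+1}(m_{t+1})^\top d|\le C\sqrt T\,\big(\mathbb E\,d^\top N_jd\big)^{1/2}+o(1). \tag{18}$$

*Step 3: $N_j$ has small trace.* A law whose covariance has eigenvalues $\lambda_i$ has relative entropy, with respect to the standard Gaussian, at least
$$\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\ge\tfrac14\sum_i(1-\lambda_i)_+^2 .$$
The $\hat r_s$ have total entropy $O(\log n)$. Hence
$$\mathbb E\operatorname{tr}N_j^2\le4I(\xi';h_{t+T}\mid\mathcal F,\zeta)+O(\log n).$$

By (15), undoing the rounding of the covariates changes this information by $o(n)$. Now apply Lemma 2 with noise level $\sigma'$, treating $m_{t+1}$ and the $\kappa\zeta_s$ as part of the input. These inputs are bounded whp, and the information is always $O(n)$. We obtain
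$$\tfrac1n\mathbb E\operatorname{tr}N_j\le C\vartheta^{T/2}+o(1),\qquad\vartheta=\frac{g^2}{g^2+\eta^2/4}.$$

*Step 4: $N_j$ is determined by $(\mathcal O,U)$.* Given $\mathcal G$, the vectors
$$b_s^*=WQ\hat r_{s-1}+Vu_s+\kappa\zeta_s=o_s-Ux_{s-1},\qquad s\ge t+2,$$
are fixed. The conditional density of $(h_{t+1},\dots,h_{t+T-1})$ is proportional to
$$\exp\Big(-\frac{\|h_{t+1}-o_{t+1}\|^2+\sum_{s=t+2}^{t+T}\|h_s-U\phi(h_{s-1})-b_s^*\|^2}{2\sigma'^2}\Big),$$
restricted to the paths for which each $Q^\top\phi(h_s)$ rounds to $\hat r_s$. This density is determined by $(\mathcal O,U)$, and $\xi'=(h_{t+1}-o_{t+1})/\sigma'$. So $N_j$ is determined by $(\mathcal O,U)$.

The vector $G_j$ of Lemma 4 is therefore independent of $N_j$ and $y_j$. Consequently
$$\limsup_n\frac1R\sum_j\frac1n\,\mathbb E\,(Wy_j)^\top N_jWy_j\le C\vartheta^{T/2}+C_{T,\kappa}\frac{\log R}R .$$
Combining this with (18) gives
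$$\limsup_n\frac1{\sqrt n}\,\mathbb E\,\big|\nabla F_{t+1}(m_{t+1})^\top WY_t\big|\le C\sqrt T\,\vartheta^{T/4}+C\kappa+C_{T,\kappa}\sqrt{\frac{\log R}R}.$$

Here $C$ does not depend on $T$, $\kappa$ or $R$, and no constant depends on the selected violation. Choose $T$, then $\kappa$, then $R$, so that the right side is below $\epsilon$. Finally choose $\delta$ as in Step 1. This contradicts the violation and proves the lemma. $\square$
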